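# The Two-Thirds Law for Inner Regularizations of Pessimistic Screening Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A pessimistic bilevel problem is commonly regularized by letting the follower choose any strict ε-solution. We determine what this costs in the Rochet–Choné screening problem, where the leader offers a menu and each type of buyer may take any item that is ε-optimal for that type. Preferences are bilinear, the cost is $C^2$ and uniformly convex, and the types have a Lipschitz density, bounded away from zero, on a bounded convex subset of $\mathbb R^d$.

Unless the optimal menu earns the same profit from all types, the regularized value exceeds the security value by an amount of exact order $\varepsilon^{2/3}$, in every dimension. In the same case every exact solution, hence every viscosity solution, loses at least order $\sqrt\varepsilon$. We give an explicit lower bound for the leading constant. It is the limit whenever the Hessian of the optimal indirect utility is almost everywhere either zero or invertible, as it always is for $d=1$. For $d=1$ and nonnegative qualities, the regularized problem reduces exactly to a viscosity approximation in the sense of Attouch and is solved by a finite menu.

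## 1 Introduction

This paper deals with the error made when a pessimistic bilevel optimization problem, $(PBOP)$, is regularized by allowing the follower to be ε-optimal. The device goes back to [1, 2, 3]. Lignola and Morgan [4, 5] built on it the concepts of inner regularization and viscosity solution. Working in Banach spaces, they singled out strict ε-solutions as the regularization with the weakest requirements, and gave conditions under which the regularized values $\omega_\varepsilon$ tend to the security value $\omega$. They also contrasted their construction with that of Attouch [6], who adds a viscosity function to the objective. Two questions arise:

1) How fast does $\omega_\varepsilon$ converge when the leader's strategy is infinite dimensional, so that its fine structure can be adapted to ε?

2) Is there a viscosity function behind an inner regularization?

We study them for a basic bilevel problem in function spaces, the screening problem of Mussa and Rosen [7] and Rochet and Choné [8].

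The general estimate available for this problem is $\omega_\varepsilon-\omega=O(\sqrt\varepsilon)$. It comes from discounting prices, an argument attributed to Nisan [9] and developed by Madarász and Prat [10]. The closest sharper result known to us is due to Balseiro, Besbes and Castro [11]. They consider one good and an *optimistic* seller, and determine the order of her gain from ε-optimal behavior, up to possible logarithmic factors. That order is $\varepsilon^{2/3}$ when the revenue curve is locally quadratic. They do not treat pessimistic sellers or multidimensional types.

On question 1), under assumptions $H_1)$ and $H_2)$ below, we prove in every dimension that
$$(\Gamma+o(1))\,\varepsilon^{2/3}\le\omega_\varepsilon-\omega\le C\varepsilon^{2/3},\qquad \Gamma=\Big(\frac9{32}\Big)^{1/3}\int\big(D^2c(\nabla u)\nabla\pi\cdot\nabla\pi\big)^{1/3}d\mu .$$
Here $\mu$ is the distribution of types, $c$ is the cost, $u$ is the optimal indirect utility, and $\pi(x)$ is the profit earned from type $x$ at the optimum. The lower bound is an asymptotic equality if $D^2u$ has rank $0$ or $d$ almost everywhere. Question 2) has an exact positive answer for $d=1$ and nonnegative qualities: the viscosity function is the expected rank, in the menu, of the item sold.

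The exponent has a simple origin. Offering only items whose profits lie on a grid of step $h$ costs about $h^2$, and the buyers who slip to the next lower level cost about $\varepsilon/h$. The quadratic cost of coarse menus is classical [12], and a similar balance governs the sawtooth minimizers of Müller [13]. What requires proof is that no menu does better, and that the balance can be achieved however degenerate $u$ is. For the second point we adapt Macbeath-region coverings [14] and Caffarelli's centered sections [15].

Section 2 contains the setting and basic estimates. Section 3 gives lower and upper bounds for $\omega_\varepsilon$, and Section 4 the main theorems. Examples and counterexamples follow in Section 5, and final remarks in Section 6.

## 2 Preliminaries

### 2.1 The problem, notation and definitions

We assume:

- $H_1)$ The set of types $X\subset\mathbb R^d$ is bounded, open and convex. The probability $\mu$ has a Lipschitz density $f$ on $X$, with $\inf_X f>0$.
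- $H_2)$ The set of qualities $Q\subset\mathbb R^d$ is compact and convex, has nonempty interior and contains $0$. The cost $c$ is $C^2$ near $Q$, with $c(0)=0$ and $D^2c\ge\lambda I$ for some $\lambda>0$.

An *item* of quality $q\in Q$ and price $p\in\mathbb R$ is identified with the affine function $\ell(x)=q\cdot x-p$, the utility it gives to type $x$. Its *margin* is $m(\ell)=p-c(q)$. A *menu* $t$ is a compact set of items containing the null item $\ell=0$. The leader's set $T'$ consists of all menus, with the Hausdorff metric. We put $u_t=\max_{\ell\in t}\ell$. The *regret* of $\ell\in t$ at $x$ is $u_t(x)-\ell(x)$, and $\ell$ is *ε-optimal at $x$* if its regret is less than ε.

The follower chooses $y=(q,p)\in L^2(\mu;\mathbb R^{d+1})$ with values in $t$. The follower and the leader minimize, respectively,
$$F(t,y)=\operatorname*{ess\,sup}_x\big(u_t(x)-q(x)\cdot x+p(x)\big),\qquad L(t,y)=\int(c(q)-p)\,d\mu .$$
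The solution set of the lower level is $\mathcal M(t)=\{y:F(t,y)=0\}$, and its strict ε-solution set is $\widetilde{\mathcal M}^\varepsilon(t)=\{y:F(t,y)<\varepsilon\}$. As in [4], let
$$\omega=\inf_{t\in T'}\sup_{y\in\mathcal M(t)}L(t,y),\qquad i_\varepsilon(t)=\sup_{y\in\widetilde{\mathcal M}^\varepsilon(t)}L(t,y),\qquad \omega_\varepsilon=\inf_{t\in T'}i_\varepsilon(t).$$
Problem $(PBOP)$ asks for a menu attaining ω. Approximation with a countable dense subset of $t$ gives
$$i_\varepsilon(t)=-\int\inf\{m(\ell):\ \ell\in t\text{ is ε-optimal at }x\}\,d\mu(x).\tag1$$

Where $u_t$ is differentiable, the optimal item is unique. So if $t_n\to t$ and $\varepsilon_n\to0$, any $y_n\in\widetilde{\mathcal M}^{\varepsilon_n}(t_n)$ converge a.e. to the single element of $\mathcal M(t)$. Moreover $\widetilde{\mathcal M}^\varepsilon$ contains $\mathcal M$, and is lower semicontinuous because the inequality defining it is strict. These maps therefore form an inner regularization in the sense of [4]. A viscosity solution is, in particular, a limit of minimizers of $i_{\varepsilon_n}$ with $\varepsilon_n\to0$ and $\omega_{\varepsilon_n}\to\omega$.

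Let $\mathcal U$ be the set of nonnegative convex functions on $\mathbb R^d$ with all subgradients in $Q$. For $v\in\mathcal U$ put
$$\pi_v=x\cdot\nabla v-c(\nabla v)-v,\qquad J(v)=-\int\pi_v\,d\mu .$$
Then $\pi_{u_t}(x)$ is the margin of the optimal item at $x$. Every $v\in\mathcal U$ agrees on $X$ with some $u_t$: take for $t$ the closure of its tangent planes at points of $X$, together with $0$. Hence $\omega=\min_{\mathcal U}J$. A minimizer $u$ exists by the Arzelà–Ascoli theorem, and it is unique on $X$ by strict convexity of $c$. We use the following result of McCann, Rankin and Zhang, which extends work of Caffarelli and Lions.

**Proposition 2.1** [16, Theorem 3, for bilinear preferences] *Under $H_1)$ and $H_2)$, $u$ is differentiable in $X$ and $\nabla u$ is locally Lipschitz there.*

Let $\ell_z$ denote the tangent plane of $u$ at $z\in X$. We put
$$\pi=\pi_u,\qquad g=x-\nabla c(\nabla u),\qquad A=D^2u .$$
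Thus $m(\ell_z)=\pi(z)$, and $\nabla\pi=Ag$ wherever $\nabla u$ is differentiable. Further, let
$$a=\big(D^2c(\nabla u)Ag\cdot Ag\big)^{1/2},\qquad b=Ag\cdot g,\qquad \kappa=(9/32)^{1/3},\qquad \Gamma=\kappa\int a^{2/3}d\mu .$$
The number κ arises from the identity
$$\inf_{s>0}\Big(\frac{a^2s^2}{24}+\frac1s\Big)=\kappa a^{2/3},\tag2$$
where for $a>0$ the infimum is attained at $s=(12/a^2)^{1/3}$.

We write $\Delta_zv(x)=v(x+z)+v(x-z)-2v(x)$ and $K=\max_{\overline X\times Q}|x-\nabla c(q)|$. The surface area of a bounded convex set is denoted by $\operatorname{Per}$; it is monotone under inclusion. Constants $C$ may change from line to line and never depend on ε.

### 2.2 Basic estimates

Define
$$D(q,q')=c(q)-c(q')-\nabla c(q')\cdot(q-q'),\qquad \Lambda(w)=\int(w-g\cdot\nabla w)\,d\mu,$$
$$\gamma_t(x)=\sup\{\pi_{u_t}(x)-m(\ell):\ \ell\in t\text{ is ε-optimal at }x\}\ge0 .$$
By (1), $i_\varepsilon(t)=J(u_t)+\int\gamma_t\,d\mu$. Expanding $J$ at $u$ gives
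$$i_\varepsilon(t)-\omega=\Lambda(u_t-u)+\int\big(D(\nabla u_t,\nabla u)+\gamma_t\big)\,d\mu .\tag3$$
Since $\mathcal U$ is convex and $u$ is optimal, $\Lambda(v-u)\ge0$ for all $v\in\mathcal U$. Finally, for any item $\ell$ of quality $q$,
$$\pi_v-m(\ell)=x\cdot(\nabla v-q)-c(\nabla v)+c(q)-(v-\ell).\tag4$$

**Proposition 2.2** *There is $C$ such that, for all $v\in\mathcal U$ and $r>0$:*

*i) $\int_X\Delta_zv\,dx\le C|z|^2$ for all $z\in\mathbb R^d$;*

*ii) $J(v)-J(u)\le C\sup_X|v-u|$ and $\int_{\{|v-u|\le r\}}|\nabla v-\nabla u|^2d\mu\le Cr$;*

*iii) if $v=u_t$ and $\ell\in t$, then*
$$\int_{\{v-\ell<\varepsilon\}}(\pi_v-m(\ell))_+\,d\mu\le C\varepsilon\operatorname{Per}(X\cap\{v-\ell<\varepsilon\}).$$

*Moreover, Λ is a finite signed measure on $\overline X$, with density $\beta=f+\operatorname{div}(fg)$ in $X$.*

**Proof** If φ is a $k$-Lipschitz function of one variable, then
$$\int_{x_1}^{x_2}\Delta_r\varphi\,dx=\Big[\int_0^r\big(\varphi(x+s)-\varphi(x+s-r)\big)ds\Big]_{x=x_1}^{x=x_2}\le2kr^2 .$$
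Applying this on lines parallel to $z$ gives i).

The Hessians of functions in $\mathcal U$ are nonnegative measures, with uniformly bounded mass on a ball containing $\overline X$. The function $f$, extended by zero, is bounded and of bounded variation. So for a fixed Lipschitz map Ψ, the fields $W=f\,\Psi(x,\nabla u,\nabla v)$ have uniformly bounded variation in $\mathbb R^d$. Consequently
$$\Big|\int W\cdot\nabla w\,dx\Big|\le C\sup_X|w|\qquad\text{for every Lipschitz }w.$$
For the first estimate in ii), take $w=v-u$ and $\Psi=\int_0^1\nabla c(\nabla u+s(\nabla v-\nabla u))\,ds-x$. For the second, take $\Psi=\nabla v-\nabla u$ and let $w$ be $v-u$ truncated at $\pm r$. The choice $\Psi=g$ gives the assertion on Λ.

By (4), $\pi_v-m(\ell)\le K|\nabla(v-\ell)|$ for $\ell\in t$. The function $v-\ell$ is convex and nonnegative, so the coarea formula and the monotonicity of $\operatorname{Per}$ give iii). □

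Let $X_+$ be the set of points of $X$ where $\nabla u$ is differentiable and $A$ is positive definite.

**Proposition 2.3** *Almost everywhere in $X_+$ we have $u>0$, $\beta=0$ and $g\ne0$.*

**Proof** A zero of $u$ in $X_+$ is a strict minimum, so there is at most one. Let $z\in X_+$ be a Lebesgue point of β with $u(z)>0$. For small $r$, consider two elements of $\mathcal U$:
$$v_1=\max(u,\ell_z+r^2),\qquad v_2=\max\big(0,\ \sup\{\ell_{z'}:z'\in X\setminus B(z,r)\}\big).$$
On $X$, the functions $v_1-u$ and $u-v_2$ lie between $0$ and $Cr^2$, vanish outside $B(z,Cr)$, and are at least $r^2/C$ on $B(z,r/C)$. This follows from the expansion of $\nabla u$ at $z$. For $v_2$ one also uses that $u(x)-\ell_{z'}(x)$ is nondecreasing as $z'$ moves away from $x$ along a ray.

Divide the inequalities $\Lambda(v_i-u)\ge0$ by $r^{d+2}$ and let $r\to0$. We get $\beta(z)\ge0$ and $\beta(z)\le0$. Finally, the derivative of the locally Lipschitz field $fg$ vanishes a.e. on $\{g=0\}$, so $\beta=f>0$ a.e. on that set. □

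**Remark 2.1** We recall the discounting argument [9, 10], which works for any μ with bounded support. Take a menu and a measurable choice of an optimal item $\ell^x$ for each type $x$. Replace every item $\ell$ by $\ell+\sqrt\varepsilon\,m(\ell)$, whose margin is $(1-\sqrt\varepsilon)m(\ell)$. If the modified item has regret $r$ at $x$, then $m(\ell)\ge m(\ell^x)-r/\sqrt\varepsilon$. Hence
$$\omega\le\omega_\varepsilon\le-\int m(\ell^x)\,d\mu+C\sqrt\varepsilon .$$

## 3 Bounds for the regularized security value

Throughout this section, $h=\varepsilon^{1/3}$.

### 3.1 The lower bound

We test an arbitrary menu against a *lazy response* along a path of types. This response starts with an optimal item and keeps it while its regret is less than ε. At the first point where the regret reaches ε, it switches to an item that is optimal there, and so on. Regrets are uniformly Lipschitz, so a path of finite length carries finitely many switches.

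**Proposition 3.1** *Under $H_1)$ and $H_2)$, $\ \liminf_{\varepsilon\to0}\varepsilon^{-2/3}(\omega_\varepsilon-\omega)\ge\Gamma$.*

**Proof** For each ε let $t$ be any menu, and put $v=u_t$. Suppose an item of quality $q$ is ε-optimal at a differentiability point $x$ of $v$. Then $v(x+z)\ge v(x)+q\cdot z-\varepsilon$ for all $z$, and the same holds with $\nabla v(x)$ in place of $q$. Taking $z=\pm\sqrt\varepsilon\,e_k$ yields
$$|\nabla v(x)-q|\le\delta(x):=\varepsilon^{-1/2}\sum_{k=1}^d\big(\Delta_{\sqrt\varepsilon e_k}v(x)+2\varepsilon\big).$$
By Proposition 2.2 i), $\int_X\delta\,dx\le C\sqrt\varepsilon$. Put
$$\Phi=D(\nabla v,\nabla u)+\gamma_t+h^{3/4}\delta+\varepsilon .$$
Then (3) gives
$$\int\Phi\,d\mu\le i_\varepsilon(t)-\omega+o(h^2).\tag5$$

Fix $R>1$ and a point $z\in X$ where $\nabla u$ is differentiable and $a>0$. A subscript $0$ will denote values at $z$. Let $B=B(z,Rh)$. For small $h$ we have $|g-g_0|\le h^{3/4}$ on $B$. By (4),
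$$D(\nabla v,\nabla u)+\pi_v-m(\ell)=D(q,\nabla u)+g\cdot(\nabla v-q)-(v-\ell).$$
So at a.e. point of $B$, the quality $q$ of every ε-optimal item satisfies
$$\Phi\ge D(q,\nabla u)+g_0\cdot(\nabla v-q).\tag6$$

Consider a chord $x(r)=x_1+rhg_0$, $0\le r\le r_1$, of $B$ on which $v$ is differentiable a.e. The lazy response divides $[0,r_1]$ into intervals $I_1,\dots,I_N$, with constant qualities $q_1,\dots,q_N$. On $I_i$, the derivative of the regret is $h\,g_0\cdot(\nabla v-q_i)$. Therefore
$$\int_{I_i}g_0\cdot(\nabla v-q_i)\,dr=\varepsilon/h=h^2\qquad(i<N),$$
and the integral is nonnegative for $i=N$.

Choose $M$, independent of $h$, such that $|q-\nabla u(z)|>Mh$ implies $D(q,\nabla u)\ge\kappa a_0^{2/3}h^2$ on $B$. If instead $|q_i-\nabla u(z)|\le Mh$, we use the uniform expansion
$$\nabla u(x(r))=\nabla u(z)+A_0(x_1-z)+rhA_0g_0+o(h).$$
Together with Taylor's formula for $c$, it shows that the mean of $D(q_i,\nabla u)$ over $I_i$ is at least $h^2\big(a_0^2|I_i|^2/24-o(1)\big)$. In both cases, using (2) in the second,
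$$\int_{I_i}D(q_i,\nabla u)\,dr+h^2\ge h^2|I_i|\big(\kappa a_0^{2/3}-o(1)\big),$$
uniformly in the chord and in $i$. Summing and using (6), we obtain
$$\int_0^{r_1}\Phi\,dr\ge h^2\Big(r_1\big(\kappa a_0^{2/3}-o(1)\big)-1\Big).$$
Integration over parallel chords shows that the mean of $h^{-2}\Phi$ on $B$ is at least $\kappa a_0^{2/3}-C/R-o(1)$, where $C$ depends only on $d$ and $K$.

Extend $\Phi f$ by zero. Its integral equals the integral, with respect to $z$, of its means on $B(z,Rh)$. Fatou's lemma and the continuity of $f$ give $\liminf h^{-2}\int\Phi\,d\mu\ge\Gamma-C/R$. Let $R\to\infty$ and use (5). □

### 3.2 An upper bound by finite menus

By Proposition 2.2 iii), a good menu should approximate $u$ by items whose regions of near optimality have small total perimeter. For $0<\tau\le1$ put
$$w=u+\tau|\cdot|^2,\qquad S(x)=\{z:\Delta_zw(x)\le\tau\}.$$
The set $S(x)$ is a symmetric convex body contained in the unit ball. Let $\rho(x)$ be its inradius. Since $u$ is Lipschitz, $\rho\ge\tau/C$.

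**Proposition 3.2** *For every $E\subseteq X$ there are finitely many points $x_j\in E$ and items $\ell_j\le u$ with the following properties, where $P_j=X\cap(x_j+S(x_j)/20)$:*

*i) $u-\ell_j\le(2d+1)\tau$ on $P_j$, and $u-\max_j\ell_j\le(2d+1)\tau$ on $E$;*

*ii) for every $k\ge1$,*
$$\sum_j\operatorname{Per}(X\cap\{u-\ell_j<k\tau\})\le C_k\Big(1+\int_{\bigcup_jP_j}\frac{dx}{\rho}\Big).$$

*Furthermore,*

*iii) $\int_Z\rho^{-1}dx\le C(|Z|/\tau)^{1/2}$ for every measurable $Z\subseteq X$.*

*The constants do not depend on τ or $E$.*

**Proof**

STEP 1: choice of the points. Fix $x$, and subtract from $w$ a supporting affine function at $x$. The result is nonnegative, and at most τ on $x+S(x)$. So if $x'\in x+S(x)/2$ and $z\in S(x)/2$, then $\Delta_zw(x')\le2\tau$. The function $z\mapsto\Delta_zw(x')$ is convex and vanishes at $0$, hence $S(x)/4\subseteq S(x')$. Exchanging the roles of the two points, we get
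$$x'\in x+S(x)/8\quad\Longrightarrow\quad S(x)/4\subseteq S(x')\subseteq4S(x).\tag7$$

Choose a maximal family of points $x_j\in E$ for which the sets $x_j+S(x_j)/20$ are disjoint. It is finite, since $\rho\ge\tau/C$. For $x\in E$, the set $x+S(x)/20$ meets one of these sets. Applying (7) twice at a common point gives $S(x)\subseteq16S(x_j)$. Thus $x\in x_j+S(x_j)$, and the sets $x_j+S(x_j)$ cover $E$.

STEP 2: choice of the items. Fix $x=x_j$ and put $\psi_y(z)=w(x+z)-w(x)-y\cdot z$. The function
$$y\mapsto\int_{\mathbb R^d}(\tau-\psi_y)_+\,dz$$
is finite, convex and coercive, with gradient $\int_{\{\psi_y<\tau\}}z\,dz$. Let $y$ be a minimizer and write $\psi=\psi_y$. The bounded convex set $\Sigma=\{\psi<\tau\}$ then has barycenter $0$. By Minkowski's classical inclusion for the barycenter, $-\Sigma/d\subseteq\Sigma$.

For $z\in\Sigma$, convexity gives $0=(d+1)\psi(0)\le\psi(z)+d\,\psi(-z/d)$. Hence $-d\tau\le\min\psi\le0$. Put $\varphi=\psi-\min\psi\ge0$. For $z\in S(x)$,
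$$\varphi(z)\le\tau+2\varphi(0)\le(2d+1)\tau .\tag8$$
If $\varphi(z)<k\tau$ with $k\ge1$, then $z/k\in\Sigma$. So $\pm z/(kd)\in\Sigma$, and $\Delta_{z/(kd)}w(x)<2\tau$. Therefore
$$\{\varphi<k\tau\}\subseteq2kd\,S(x).\tag9$$

Let φ attain its minimum at $x'-x$. By (9), $|x'-x|\le2d$. We have $y=q+2\tau x'$ for some $q\in\partial u(x')\subseteq Q$. Define $\ell_j(z)=u(x')+q\cdot(z-x')$. Then
$$\varphi(z-x)=u(z)-\ell_j(z)+\tau|z-x'|^2 .$$
With (8) and Step 1, this proves i).

STEP 3: perimeters. The term $\tau|z-x'|^2$ is at most $C\tau$ on $X$. By (9) and the convexity of $X$, the set $X\cap\{u-\ell_j<k\tau\}$ lies in a dilate of $P_j$ about $x_j$, with ratio depending only on $k$, $d$ and $X$. So it suffices to bound $\sum_j\operatorname{Per}P_j$.

The sets $\partial X\cap\partial P_j$ are disjoint, and together contribute at most $\operatorname{Per}X$. If $n$ is the outer normal, the divergence theorem gives
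$$d\,|P_j|=\int_{\partial P_j}(z-x_j)\cdot n\,d\mathcal H^{d-1}\ge\frac{\rho(x_j)}{20}\,\mathcal H^{d-1}(X\cap\partial P_j).$$
By (7), $\rho\le4\rho(x_j)$ on $P_j$. Summing over $j$ proves ii).

STEP 4. If $\rho(x)<r$, then one of the vectors $\sqrt d\,r\,e_i$ lies outside $S(x)$. Proposition 2.2 i) and Markov's inequality give $|X\cap\{\rho<r\}|\le Cr^2/\tau$. Hence
$$\int_Z\frac{dx}\rho\le\int_0^\infty\min\Big(|Z|,\frac{C}{\tau s^2}\Big)ds\le C\Big(\frac{|Z|}\tau\Big)^{1/2}.\qquad\square$$

**Corollary 3.1** *For $0<\varepsilon\le1$ there is a finite menu $t$ with $i_\varepsilon(t)\le\omega+C\varepsilon^{2/3}$.*

**Proof** Take $E=X$ and $\tau=\varepsilon^{2/3}$, and let $t$ consist of the $\ell_j$ and the null item. Then $0\le u-u_t\le(2d+1)\tau$ on $X$, so $J(u_t)\le\omega+C\tau$. Within $X$, the set $\{u_t-\ell_j<\varepsilon\}$ lies in $\{u-\ell_j<(2d+2)\tau\}$. Propositions 2.2 iii) and 3.2 give
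$$\int\gamma_t\,d\mu\le C\varepsilon(1+\tau^{-1/2})\le C\varepsilon^{2/3}.\qquad\square$$

**Remark 3.1** This proof uses neither Proposition 2.1 nor the convexity of $c$. It needs only that $\nabla c$ be Lipschitz and that $f$, extended by zero, be bounded and of bounded variation. So Corollary 3.1 also covers the sale of $d$ goods by lotteries, where $Q=[0,1]^d$ and $c=0$.

### 3.3 The sharp upper bound

We now add the condition

- $H_3)$ For a.e. $x\in X$, the matrix $D^2u(x)$ is either zero or invertible.

**Proposition 3.3** *Under $H_1)$–$H_3)$, $\ \limsup_{\varepsilon\to0}\varepsilon^{-2/3}(\omega_\varepsilon-\omega)\le\Gamma$.*

**Proof** The leader is indifferent among items of equal margin, so only the margin needs to be discretized. We do this on most of $X_+$, and use Proposition 3.2 elsewhere.

STEP 1: the menu. Fix $\eta,\theta,\nu\in(0,1)$ and put $s_\eta=(12/(a^2+\eta))^{1/3}$. Since $b\le Ka/\sqrt\lambda$, there is $M=M(\eta)$ with $4bs_\eta^2\le M$. Choose a compact set $H\subseteq X_+$ with $|X_+\setminus H|<\nu$ such that:

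- $u>0$, $\beta=0$ and $g\ne0$ on $H$;
- for some $\alpha,r_0>0$, we have $u(x)-\ell_z(x)\ge\alpha|x-z|^2$ whenever $z\in H$ and $|x-z|\le r_0$;
- there is a positive function σ, locally constant near $H$, such that $s:=\sigma/b$ satisfies $s_\eta\le s\le(1+\eta)s_\eta$ on $H$.

The first property comes from Proposition 2.3. The second holds at each point of $X_+$ for some $\alpha,r_0$, hence uniformly outside a set of small measure. For the third, round $bs_\eta$ up to an integer power of $1+\eta$, and keep compact subsets of finitely many level sets. On $H$ we then have $bs^2\le M$ and, by (2),
$$\frac{a^2s^2}{24}+\frac1s\le(1+\eta)^2\kappa(a^2+\eta)^{1/3}.\tag{10}$$

Let $h$ be small. Call $\ell_z$ a *tier item* if $\operatorname{dist}(z,H)\le h$ and $\pi(z)\in h\sigma(z)\mathbb Z$. A *tier* is the set of tier items with a given margin. Let $E$ be the set of $x\in X$ at which $u-\ell>Mh^2$ for every tier item $\ell$. Apply Proposition 3.2 to $E$ with $\tau=\theta h^2$. Let $t$ consist of the tier items, the $\ell_j$ and the null item, and put $v=u_t\le u$.

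Every item that is ε-optimal at a point of $X$ satisfies $u-\ell<k\tau$ there, with $k=2d+2+M/\theta$. Note that $k$ does not depend on $H$. We have $\gamma_t\le\gamma'+\gamma''$, where $\gamma'$ and $\gamma''$ are the suprema of $(\pi_v-m(\ell))_+$ over the ε-optimal tier items and over the other ε-optimal items. An empty supremum is $0$.

In Steps 2–4, constants may depend on $\eta$, $\theta$, $H$ and a fixed $R>1$.

STEP 2: localization. Let $z\in H$, and let $\ell\le u$ be an item with $u-\ell\le k\tau$ at some point of $B(z,Rh)$. We claim that
$$|\nabla\ell-\nabla u(z)|\le Ch,\qquad |\ell(z)-u(z)|\le Ch^2,\qquad \{u-\ell\le k\tau\}\subseteq B(z,Ch).\tag{11}$$
The affine function $\ell-\ell_z$ is at most $Ch^2$ on $B(z,2Rh)$, by Proposition 2.1. It is at least $-k\tau$ at a point of $B(z,Rh)$. This gives the first two bounds. Consequently $u-\ell\ge\alpha|x-z|^2-Ch|x-z|$ near $z$, and this exceeds $k\tau$ on a sphere of radius $C'h$ with $C'>R$. Convexity gives the third bound.

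In particular, there is $C_1$ such that $H'=\{\operatorname{dist}(\cdot,H)\le C_1h\}$ contains both $X\setminus E$ and $\{\gamma'>0\}$.

STEP 3: a uniform bound. We show that the mean of $D(\nabla v,\nabla u)+\gamma'$ on $B(z,Rh)$ is at most $Ch^2$, uniformly in $z\in H$. For $D$ this follows from (11).

Again by (11), an item that is ε-optimal somewhere in the ball has margin
$$m(\ell)=\pi(z)+g(z)\cdot(\nabla\ell-\nabla u(z))+O(h^2).\tag{12}$$
So only a bounded number of tiers is involved. Consider a chord $x(r)=x_1+rh\,g(z)$ of the ball; its parameter interval has bounded length. Fix a tier and an item $\ell$ in it that is ε-optimal somewhere on the chord.

Suppose that $\ell'$ belongs to the same tier and is ε-optimal at $x(r)$. By (12), $\ell'-\ell$ has derivative $O(h^3)=O(\varepsilon)$ along the chord, and it is less than ε at one point. Hence $v-\ell\le C\varepsilon$ at $x(r)$. Applying (12) also to the optimal item at $x(r)$, we find
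$$\pi_v(x(r))-m(\ell')=h^{-1}\frac{d}{dr}(v-\ell)(x(r))+O(h^2).$$
A nonnegative convex function of $r$ has variation at most $2C\varepsilon$ on the set where it is at most $C\varepsilon$. So each tier contributes $O(\varepsilon/h+h^2)=O(h^2)$ to $\int\gamma'\,dr$. Integration over the chords proves the bound.

STEP 4: the limit at a density point $z$ of $H$. In this step $A,g,a,b,\sigma,s$ denote values at $z$. Write $x=z+h\xi$ and $z'=z+h\zeta$, and put $\chi(\zeta)=Ag\cdot\zeta/b$. Uniformly for bounded ξ and ζ, we have $\operatorname{dist}(z',H)=o(h)$ and
$$\nabla u(z')=\nabla u(z)+hA\zeta+o(h),\qquad \pi(z')=\pi(z)+hb\,\chi(\zeta)+o(h),$$
$$u(x)-\ell_{z'}(x)=\tfrac12h^2A(\xi-\zeta)\cdot(\xi-\zeta)+o(h^2).$$
By (11), only tier items with bounded ζ matter in $B(z,Rh)$.

Put $\chi_n=(n\sigma h-\pi(z))/(hb)$, so that $\chi_n-\chi_{n-1}=s$. On bounded sets, the points ζ of the tier with margin $n\sigma h$ lie within $o(1)$ of the hyperplane $\{\chi=\chi_n\}$. By the intermediate value theorem, they also come within $o(1)$ of each of its points. On that hyperplane, $A(\xi-\zeta)\cdot(\xi-\zeta)$ has the unique minimizer $\zeta=\xi+(\chi_n-\chi(\xi))g$.

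Let $W_n$ be the maximum of the items in this tier. For $|\chi_n-\chi(\xi)|\le s$, it follows that
$$u(x)-W_n(x)=\tfrac12h^2b\,(\chi_n-\chi(\xi))^2+o(h^2),\tag{13}$$
and every item attaining $W_n(x)$ has quality
$$\nabla u(x)+h(\chi_n-\chi(\xi))Ag+o(h).\tag{14}$$

Since $bs^2\le M$, (13) shows that $B(z,R'h)$ misses $E$ for every fixed $R'$ and small $h$. Now $u-\ell_j\le k\tau$ at the point $x_j\in E$. So (11) implies that, for small $h$, no $\ell_j$ is ε-optimal in $B(z,Rh)$, and
$$z\notin\textstyle\bigcup_jP_j.\tag{15}$$
The null item is not ε-optimal in that ball either, because $u(z)>0$.

Parametrize a line parallel to $g$ by χ, noting that $\chi(g)=1$. On a period $\chi_{n-1}\le\chi\le\chi_n$, only tiers $n-1$ and $n$ contain ε-optimal items. By (13) and (14),
$$D(\nabla v,\nabla u)=\tfrac12h^2a^2\operatorname{dist}(\chi,\{\chi_{n-1},\chi_n\})^2+o(h^2).$$
Its integral over the period is $h^2(a^2s^3/24+o(1))$.

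On the same period, $\gamma'\le\sigma h$, and $\gamma'$ vanishes unless $0\le W_n-W_{n-1}<\varepsilon$. By (14), the χ-derivative of $W_n-W_{n-1}$ is $h^2(sb+o(1))=h^2(\sigma+o(1))$. So the integral of $\gamma'$ over the period is at most
$$\sigma h\cdot\frac{\varepsilon}{h^2(\sigma+o(1))}=h^2(1+o(1)).$$
Each chord of $B(z,Rh)$ meets at most two incomplete periods. Hence the mean of $h^{-2}(D+\gamma')$ on this ball has upper limit at most $a^2s^2/24+1/s+C/R$.

STEP 5: summation. Write the integral of $h^{-2}(D+\gamma')f\,\mathbf 1_{H'}$ as the integral of its means on balls of radius $Rh$. These means vanish outside an $O(h)$-neighborhood of the compact set $H$, and they are bounded by Step 3. Apply the reverse Fatou lemma and Step 4, and let $R\to\infty$. By (10),
$$\limsup_{h\to0}h^{-2}\int_{H'}(D+\gamma')\,d\mu\le(1+\eta)^2\kappa\int(a^2+\eta)^{1/3}d\mu .$$

Three terms of (3) remain. From now on $C$ is independent of $\eta,\theta,\nu$. Outside $H'$ we have $u-v\le(2d+1)\tau$, so Proposition 2.2 ii) gives
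$$\int_{X\setminus H'}D\,d\mu\le C\theta h^2 .$$
Next, $u-v\le k\tau$ on $H'$ and $|\Lambda|(H')\to|\Lambda|(H)=0$. Therefore
$$\Lambda(v-u)\le C\theta h^2+o(h^2).$$
Finally, Propositions 2.2 iii) and 3.2 ii) give
$$h^{-2}\int\gamma''d\mu\le C(\eta,\theta)\Big(h+\int_X\frac{\sqrt\tau}{\rho}\,\mathbf 1_{\bigcup P_j}\,dx\Big).$$
The last integrands are uniformly integrable, by Proposition 3.2 iii). They tend to zero a.e. on $H$, by (15). They also tend to zero where $A=0$: at such a point $\Delta_zw=o(\tau)$ for $|z|=O(\sqrt\tau)$, so $\rho/\sqrt\tau\to\infty$. By $H_3)$, what remains of $X$ is $X_+\setminus H$ up to a null set, and the integral over it is at most $C\sqrt\nu$.

Altogether,
$$\limsup_{\varepsilon\to0}\frac{\omega_\varepsilon-\omega}{\varepsilon^{2/3}}\le(1+\eta)^2\kappa\int(a^2+\eta)^{1/3}d\mu+C\theta+C(\eta,\theta)\sqrt\nu .$$
Let $\nu\to0$, then $\theta\to0$, then $\eta\to0$. □

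## 4 The two-thirds law and the viscosity function

We can now answer question 1).

**Theorem 4.1** *Assume $H_1)$ and $H_2)$, with any $d\ge1$.*

1. *If π is not constant on $X$, then*
$$0<\Gamma\le\liminf_{\varepsilon\to0}\frac{\omega_\varepsilon-\omega}{\varepsilon^{2/3}}\le\limsup_{\varepsilon\to0}\frac{\omega_\varepsilon-\omega}{\varepsilon^{2/3}}<\infty .$$
2. *If π is constant, then $\Gamma=0$ and $\omega_\varepsilon-\omega=O(\varepsilon)$.*
3. *If $H_3)$ holds, in particular if $d=1$, then $\omega_\varepsilon=\omega+\Gamma\varepsilon^{2/3}+o(\varepsilon^{2/3})$.*
4. *Every solution $t$ of $(PBOP)$, and in particular every viscosity solution, satisfies*
$$\liminf_{\varepsilon\to0}\frac{i_\varepsilon(t)-\omega}{\sqrt\varepsilon}\ge\int\sqrt{2b}\,d\mu .$$
*The right-hand side is positive unless π is constant.*

**Proof** The function π is locally Lipschitz on the connected set $X$, so $\Gamma=0$ exactly when π is constant. Points 1 and 3 now follow from Proposition 3.1, Corollary 3.1 and Proposition 3.3.

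POINT 2. Use the closure of $\{\ell_z:z\in X\}$, together with the null item. All items in that closure have the same margin. So only the null item contributes to $\gamma_t$, and Proposition 2.2 iii) applies.

POINT 4. A viscosity solution $t$ is a limit of menus $t_n$ with $J(u_{t_n})\le\omega_{\varepsilon_n}\to\omega$. Since $u_{t_n}\to u_t$ uniformly on $X$, with gradients converging a.e., $t$ solves $(PBOP)$.

If $t$ solves $(PBOP)$, then $u_t=u$ on $X$, so $t$ contains every $\ell_z$ with $z\in X$. Let $\nabla u$ be differentiable at $x$, with $b(x)>0$, and put $z=x-rg(x)$. Then
$$u(x)-\ell_z(x)=\tfrac12b(x)r^2+o(r^2),\qquad \pi(x)-m(\ell_z)=b(x)r+o(r).$$
Thus $\liminf\gamma_t(x)/\sqrt\varepsilon\ge\sqrt{2b(x)}$, and Fatou's lemma applies. Since $A$ is positive semidefinite, $b=0$ exactly where $\nabla\pi=Ag=0$. □

We turn to question 2). Let $d=1$, $X=(x_-,x_+)$ and $Q=[0,\bar q]$. Let $\mathcal S\subset\mathcal U$ consist of the functions
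$$v(x)=\sum_{i=1}^N(q_i-q_{i-1})(x-x_i)_+,$$
where $N\ge0$, $\ x_-\le x_1<\dots<x_N<x_+$ and $0=q_0<\dots<q_N\le\bar q$. Define
$$V(v)=\sum_{i=1}^N\mu([x_i,x_+)).$$
This is the expected index $i$ of the quality $q_i$ sold.

**Theorem 4.2** *Assume $H_1)$ and $H_2)$, with $d=1$ and $Q=[0,\bar q]$. For every $\varepsilon>0$,*
$$\omega_\varepsilon=\min_{v\in\mathcal S}\big(J(v)+\varepsilon V(v)\big),$$
*and $\omega_\varepsilon$ is attained by a finite menu. If $v_\varepsilon$ is any minimizer of the right-hand side, then $\varepsilon^{1/3}V(v_\varepsilon)\to\frac23\Gamma$ as $\varepsilon\to0$.*

**Proof** Given a menu $t$, run the lazy response from $x_-$ to the right, this time starting with the null item. If its regret at $x_-$ is already at least ε, switch at once. Each switch raises the buyer's utility by at least ε. Each switch after $x_-$ also raises the quality, because the new item exceeds the old one by ε there and by less than ε just before.

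The qualities chosen are therefore $v'$ for some $v\in\mathcal S$, and type $x$ obtains at least $v(x)+\varepsilon\,\#\{i:x_i\le x\}$. By (1), $i_\varepsilon(t)\ge J(v)+\varepsilon V(v)$.

Conversely, given $v\in\mathcal S$, define items by
$$\ell_0=0,\qquad \ell_i(x)=\ell_{i-1}(x)+(q_i-q_{i-1})(x-x_i)+\varepsilon .$$
With $x_{N+1}=x_+$, we have
$$J(v)+\varepsilon V(v)=-\sum_{i=1}^Nm(\ell_i)\,\mu([x_i,x_{i+1})).\tag{16}$$
Suppose $m(\ell_i)\le m(\ell_{i-1})$ for some $i$. Deleting the pair $(x_i,q_i)$ assigns $\ell_{i-1}$ to $[x_i,x_{i+1})$ and raises all later prices, so it does not increase (16). We may thus restrict attention to strictly increasing margins. In that case
$$0<m(\ell_i)-m(\ell_{i-1})\le K(q_i-q_{i-1})-\varepsilon,$$
so $N\le K\bar q/\varepsilon$. When steps merge or vanish in a limit, $J$ is continuous and $V$ can only drop. Hence a minimizer exists, and it can be taken with increasing margins.

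For this minimizer, let $t=\{\ell_0,\dots,\ell_N\}$. On $[x_i,x_{i+1})$ we have $\ell_j\le\ell_i-\varepsilon$ for all $j<i$. So every ε-optimal item there has margin at least $m(\ell_i)$, while all margins are nonnegative. Thus $i_\varepsilon(t)$ is at most (16), which proves the identity and the optimality of $t$.

Finally, the identity gives $\omega_{r\varepsilon}-\omega_\varepsilon\le(r-1)\varepsilon V(v_\varepsilon)$ for every $r>0$. Divide by $\varepsilon^{2/3}$, use point 3 of Theorem 4.1, and let $r\to1$ from each side. □

## 5 Illustrative examples

The first example computes the constant.

**Example 5.1** Let $c(q)=|q|^2/2$ and let μ be uniform. For $X=(0,1)$ and $Q=[0,1]$, we have $u'=(2x-1)_+$ and $\omega=-1/12$, and $a=2(1-x)$ for $x>1/2$. Hence
$$\omega_\varepsilon=-\frac1{12}+\frac3{10}\Big(\frac9{32}\Big)^{1/3}\varepsilon^{2/3}+o(\varepsilon^{2/3}).$$
By contrast, every exact solution loses at least $(\frac14+o(1))\sqrt\varepsilon$.

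Now let $X$ and $Q$ be the open and closed unit balls of $\mathbb R^d$. Put $r=|x|$, $G(r)=(1-r^d)/(d\,r^{d-1})$ and $r_*=(d+1)^{-1/d}$. Consider the radial convex function with $u(0)=0$ and radial derivative $(r-G(r))_+$. For this function, Λ is $(d+1)\mu$ restricted to $\{r<r_*\}$, where $u=0$. So $\Lambda(v-u)\ge0$ on $\mathcal U$, and $u$ is the minimizer. Condition $H_3)$ holds, and
$$\lim_{\varepsilon\to0}\frac{\omega_\varepsilon-\omega}{\varepsilon^{2/3}}=\kappa\,d\int_{r_*}^1\big(G(r)(1-G'(r))\big)^{2/3}r^{d-1}dr .$$

The next example shows that, for distributions without a density, the square-root bound cannot be improved, already in the plane.

**Example 5.2** Let $d=2$, $c(q)=|q|^2/2$, and let $Q$ be the closed disc of radius $5$ about $0$. For $s\in[0,1]$ put
$$\vartheta(s)=\eta\sum_{n\ge0}2^{-n/2}\operatorname{dist}(2^ns,\mathbb Z),$$
with $\eta>0$ so small that $|\vartheta(s)-\vartheta(r)|\le\frac12|s-r|^{1/2}$. Define
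$$g=(\cos\vartheta,\sin\vartheta),\qquad x(s)=(2,0)+\int_0^sg,\qquad q^*=x-g .$$
Let μ be the law of $x(\min(\xi,1))$, where ξ is a standard exponential variable.

Offer each quality $q^*(s)$ with margin $\frac32+s$, and the quality $x(1)$ with margin $3$. For type $x(s)$, the utility of $q^*(s)$ minus that of $q^*(r)$ is
$$\tfrac12|x(s)-x(r)|^2-\int_r^s\big(1-g(r)\cdot g(r')\big)dr' .$$
This is clearly nonnegative for $s\le r$. For $s>r$ it is at least $(\frac12\cos^2\frac12-\frac1{16})(s-r)^2\ge0$. The utility of $q^*(s)$ is $|x(s)|^2/2-2-s\ge0$. The item of quality $x(1)$ gives no more than this, with equality at $s=1$. So it is optimal for type $x(s)$ to take $q^*(s)$ if $s<1$, and $x(1)$ if $s=1$. Let $L^*$ be the value of $L$ for this response. By Remark 2.1, $\omega\le L^*$.

Now take any menu and its lazy response along the curve, with $N$ pieces, quality $q(s)$ and utility $U(s)$. Then $U(0)\ge0$, $U'=q\cdot g$ between switches, and $U$ jumps by ε at each switch. Also
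$$\int U\,d\mu=U(0)+\int_{(0,1]}e^{-s}dU .$$
Substitute this in $L=\int(|q|^2/2-x\cdot q+U)\,d\mu$ and complete the squares. This gives
$$L\ge L^*+e^{-1}\Big(\frac12\int_0^1|q-q^*|^2ds+(N-1)\varepsilon\Big).$$

On a dyadic interval of length $2^{-n}$, the value of ϑ at the midpoint exceeds the average of its endpoint values by $\eta2^{-n/2-1}$. Since $x$ is Lipschitz, $q^*$ oscillates by at least $|I|^{1/2}/C$ on every short interval $I$. Since $q^*$ is also Hölder continuous of order $1/2$, we get $\int_I|q-q^*|^2ds\ge|I|^2/C$ for every interval $I\subseteq[0,1]$ and every constant $q$. Therefore
$$L-L^*\ge\frac1{CN}+\frac{(N-1)\varepsilon}{e}.$$
Together with Remark 2.1, this shows that $\omega_\varepsilon-\omega$ has exact order $\sqrt\varepsilon$.

The last example shows that the exponent depends on the regularization, and not only on $(PBOP)$.

**Example 5.3** Assume $H_1)$ and $H_2)$, and that π is not constant. Replace the essential supremum in $F$ by the mean with respect to μ. This changes neither $\mathcal M$ nor ω. Remark 2.1 still bounds the error of the regularized value by $C\sqrt\varepsilon$, and we show that this order is now exact.

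Let $t$ be an ε-minimizer of the new regularized problem and put $v=u_t$. Then $J(v)\to\omega$. By compactness and uniqueness, $v\to u$ uniformly on $X$, so $\pi_v\to\pi$ in $L^1$. Choose a unit vector $e$ and $\varphi\in C_c^\infty(X)$ with $|\varphi|\le1$ and $I:=\int\varphi\,\partial_e\pi\,d\mu>0$.

For small $r$, let type $x+r\varphi(x)e$ take the item that is optimal for $x$. Its regret is at most $\Delta_{re}v(x)$, so the mean regret is at most $Cr^2$. As $r,\varepsilon\to0$, the leader's objective is
$$-\int\pi_v(x)\,f(x+r\varphi e)\,(1+r\partial_e\varphi)\,dx=J(v)+r(I+o(1)).$$
Taking for $r$ a small multiple of $\sqrt\varepsilon$ proves the claim.

## 6 Conclusions

For screening problems satisfying $H_1)$ and $H_2)$, with nonconstant optimal profit, a tolerance ε for each type costs the pessimistic leader an amount of exact order $\varepsilon^{2/3}$. A viscosity solution cannot achieve this order, since it loses at least a multiple of $\sqrt\varepsilon$. The better guarantee comes from gaps in the menu, which disappear in the limit. In dimension one, with nonnegative qualities, these gaps are produced by an explicit viscosity function, so the constructions of [4] and [6] coincide.

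Two questions remain open. When $D^2u$ has intermediate rank on a set of positive measure, as in the partial bunching of [8], we have determined the order and a lower bound for the constant, but not the limit. We have also not treated preferences that are not bilinear.
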